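# A SHORT PROOF OF THE ENERGY ASYMPTOTICS OF DIRAC CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dirac Convolutional Networks (DCNs) propagate signals between adjacent ranks of a simplicial complex. Their main theoretical result describes the linear dynamics at large depth. The continuous flow with skew-symmetric weights conserves the norm and the Dirichlet energy. The flow with symmetric weights, and the Euler scheme with either type of weights, drive the Rayleigh quotient to the top of the spectrum at an exact geometric rate. We derive all of these statements from one two-sided inequality. The distance of the Rayleigh quotient from the top eigenvalue is the ratio of the squared norms of two solutions of the same equation. A one-step estimate bounds each norm from above, and a single scalar bounds it from below at the same rate. The proof needs no expansion into modes and no comparison of dominant terms, and it gives explicit constants at every depth.

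## 1 INTRODUCTION

Deep networks on graphs and simplicial complexes are often studied through the normalized Dirichlet energy of their features, which records the frequencies that survive propagation (Di Giovanni et al., 2023; Liao et al., 2026). Anonymous (2027) introduced *Dirac Convolutional Networks* (DCNs) and determined how this quantity behaves for their linear versions. We take that result, stated in two parts as their Propositions 4.1 and 4.2, to be the main theorem of their paper. It covers four regimes, since time is continuous or discrete and the weights are symmetric or skew-symmetric.

To our knowledge, the only existing proof is the one in their Appendix C. It diagonalizes both the Dirac operator and the weight matrix, and writes the Rayleigh quotient as a ratio of double sums. In each of three regimes, it maximizes a growth factor over pairs of eigenvalues, once for the limit and again for the rate. Two trace computations handle the fourth regime. We avoid the double sums by applying a spectral filter to the solution and estimating the norm of the result.

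This note contributes the following:

- We prove one growth estimate for filtered energies, valid in all four regimes (Lemma 3.2).
- We deduce the full theorem, including the lower bounds on the rates, by substituting the filters $1$, $x$ and $\mu_1-x$, where $\mu_1$ is the top eigenvalue.
- We verify the "almost all" clause among graded signals. These form a null set among all matrices, and the original proof leaves this step implicit.

## 2 BACKGROUND

We recall the setting of Anonymous (2027). Fix a finite simplicial complex $\mathcal X$ and a rank $1\le i\le\dim\mathcal X$. We omit the subscript $[i]$ used there.

**Dirac operator.** Let $\mathbf B$ be the boundary matrix $\mathbf B_i$ or its root-to-leaf normalization (Viganò et al., 2026), which multiplies $\mathbf B_i$ on each side by a positive diagonal matrix. Put

$$\mathbf D=\begin{pmatrix}\mathbf 0&\mathbf B\\ \mathbf B^\top&\mathbf 0\end{pmatrix},\qquad \mathbf L=\mathbf D^2 .$$

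Let $\mu_1>\mu_2\ge0$ be the two largest distinct eigenvalues of $\mathbf L$, called $\mu_{max}$ and $\mu_{max-1}$ in the source. Both exist, because $\mathbf B\neq\mathbf 0$ and $\mathbf B^\top$ has a nontrivial kernel. Indeed, $\mathbf B_1^\top\mathbf 1=\mathbf 0$, and $\mathbf B_i^\top\mathbf B_{i-1}^\top=\mathbf 0$ for $i\ge2$.

**Linear DCNs.** A *graded signal* is a real block-diagonal matrix $\mathbf X=\mathbf X^\downarrow\oplus\mathbf X^\uparrow$, whose blocks hold the features on ranks $i-1$ and $i$. The weight matrix $\mathbf\Theta$ is real and block anti-diagonal for the same splitting of the channels. The continuous flow and its Euler scheme with step $\tau>0$ are

$$\dot{\mathbf X}_t=\mathbf D\mathbf X_t\mathbf\Theta,\qquad t\in[0,\infty), \tag{1}$$

$$\mathbf X_{t+1}=\mathbf X_t+\tau\,\mathbf D\mathbf X_t\mathbf\Theta,\qquad t=0,1,2,\dots \tag{2}$$

We use the Frobenius inner product and norm. The *Dirichlet energy* is $\mathcal E(\mathbf X)=\langle\mathbf X,\mathbf L\mathbf X\rangle$, and the *Rayleigh quotient* of $\mathbf X\ne\mathbf 0$ is $\mathcal R(\mathbf X)=\mathcal E(\mathbf X)/\|\mathbf X\|^2$. The notation $p_t\asymp q_t$ means that $p_t/q_t$ eventually stays between two positive constants. "Almost every" refers to Lebesgue measure on graded signals. All proofs also apply when $\mathbf X_0$ ranges over all real matrices of the same size.

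**Chirality.** Throughout, $\mathbf\Theta$ is symmetric or skew-symmetric. Its operator norm $\theta$ is then the largest modulus of its eigenvalues, the quantity $\theta_{max}$ in the rates of the source. Set

$$\omega=\theta\quad\text{(symmetric case)},\qquad \omega=\sqrt{-1}\,\theta\quad\text{(skew-symmetric case)}.$$

Conjugation by $\mathrm{diag}(\mathbf I,-\mathbf I)$ negates a block anti-diagonal matrix, so the spectra of $\mathbf\Theta$ and $\mathbf D$ are symmetric about $0$. Hence $\omega$ is an eigenvalue of $\mathbf\Theta$, and $\sqrt\mu$ is an eigenvalue of $\mathbf D$ for every $\mu\in\mathrm{spec}(\mathbf L)$.

## 3 GROWTH OF FILTERED ENERGIES

We treat the norm, the Dirichlet energy and the quantity $\mu_1\|\mathbf X\|^2-\mathcal E(\mathbf X)$ as members of one family. Appendix A contains the proof for this section.

**Definition 3.1** (Filtered energy and gain). *For $f:\mathrm{spec}(\mathbf L)\to[0,\infty)$, the filtered energy is $\mathcal E_f(\mathbf X)=\langle\mathbf X,f(\mathbf L)\mathbf X\rangle$. For $\mu\geq0$ and $z=\omega\sqrt\mu$, the gain is $g(\mu)=|e^{z}|^2$ for the flow (1) and $g(\mu)=|1+\tau z|^2$ for the scheme (2).*

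The four gains are:

| $g(\mu)$ | $\mathbf\Theta^\top=\mathbf\Theta$ | $\mathbf\Theta^\top=-\mathbf\Theta$ |
|---|---|---|
| Flow (1) | $e^{2\theta\sqrt\mu}$ | $1$ |
| Scheme (2) | $(1+\tau\theta\sqrt\mu)^2$ | $1+\tau^2\theta^2\mu$ |

A filtered energy grows with the gain of the highest frequency that the filter passes:

**Lemma 3.2** (Growth estimate). *Let $f\ge0$ be not identically zero on $\mathrm{spec}(\mathbf L)$, and let $\mu$ be the largest eigenvalue with $f(\mu)>0$. Choose a real unit vector $\mathbf u$ and a complex unit vector $\mathbf v$ with $\mathbf D\mathbf u=\sqrt\mu\,\mathbf u$ and $\mathbf\Theta\mathbf v=\omega\mathbf v$. Every solution of (1) or (2) satisfies, at all times,*

$$f(\mu)\,|\mathbf u^\top\mathbf X_0\mathbf v|^2\,g(\mu)^t\;\le\;\mathcal E_f(\mathbf X_t)\;\le\;\mathcal E_f(\mathbf X_0)\,g(\mu)^t. \tag{3}$$

*For the flow with skew-symmetric weights, the upper bound is an equality. If $\mathbf\Theta\ne\mathbf 0$, then $\mathbf u^\top\mathbf X_0\mathbf v\neq0$ for almost every $\mathbf X_0$, and for these inputs $\mathcal E_f(\mathbf X_t)\asymp g(\mu)^t$.*

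**Why the bounds match.** The filtered signal $\mathbf Y_t=f(\mathbf L)^{1/2}\mathbf X_t$ is again a solution. The scalar $\mathbf u^\top\mathbf Y_t\mathbf v$ solves $\dot c=zc$, or its Euler scheme, exactly. The norm of $\mathbf Y_t$ cannot grow at a higher rate, because $\mathbf Y_t$ contains no frequency above $\mu$.

## 4 ENERGY ASYMPTOTICS OF LINEAR DCNS

We now state the theorem of Anonymous (2027), keeping its numbering. Both propositions hold for normalized and unnormalized operators. They are proved together in Appendix B.

### 4.1 The Continuous Flow Conserves or Concentrates the Energy

**Proposition 4.1** (Continuous time). *Let $\mathbf X_t$ solve (1).*

*(a) If $\mathbf\Theta$ is skew-symmetric, then $\|\mathbf X_t\|^2$ and $\mathcal E(\mathbf X_t)$ are constant for every $\mathbf X_0$. So is $\mathcal R(\mathbf X_t)$ when $\mathbf X_0\ne\mathbf 0$.*

*(b) If $\mathbf\Theta\neq\mathbf 0$ is symmetric, then for almost every $\mathbf X_0$ we have $\mathcal R(\mathbf X_t)\to\mu_1$, with*

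$$\mu_1-\mathcal R(\mathbf X_t)\asymp e^{-2\theta(\sqrt{\mu_1}-\sqrt{\mu_2})t}.$$

### 4.2 The Euler Scheme Concentrates the Energy for Both Weight Types

**Proposition 4.2** (Discrete time). *Let $\mathbf X_t$ solve (2) with any $\tau>0$, and let $\mathbf\Theta\ne\mathbf 0$ be symmetric or skew-symmetric. For almost every $\mathbf X_0$ we have $\mathcal R(\mathbf X_t)\to\mu_1$, with*

$$\mu_1-\mathcal R(\mathbf X_t)\asymp
\begin{cases}
\left(\dfrac{1+\tau\theta\sqrt{\mu_2}}{1+\tau\theta\sqrt{\mu_1}}\right)^{2t}&\text{if }\mathbf\Theta^\top=\mathbf\Theta,\\[3mm]
\left(\dfrac{1+\tau^2\theta^2\mu_2}{1+\tau^2\theta^2\mu_1}\right)^{t}&\text{if }\mathbf\Theta^\top=-\mathbf\Theta.
\end{cases}$$

**Bounds at finite depth.** All three rates equal $r^t$ with $r=g(\mu_2)/g(\mu_1)$, and the proof supplies the constants. Scale the input so that $\|\mathbf X_0\|=1$. For $j=1,2$, let $\mathbf u_j$ be a real unit eigenvector of $\mathbf D$ for $\sqrt{\mu_j}$, and put $a_j=|\mathbf u_j^\top\mathbf X_0\mathbf v|^2$. If $a_1>0$, then at every time

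$$(\mu_1-\mu_2)\,a_2\,r^t\;\le\;\mu_1-\mathcal R(\mathbf X_t)\;\le\;\frac{\mu_1-\mathcal R(\mathbf X_0)}{a_1}\,r^t. \tag{4}$$

**Comparison to the original proof.** The argument follows two scalars, where the original follows one for every pair of eigenvectors of $\mathbf D$ and $\mathbf\Theta$. It removes the product basis, the Parseval formulas, the maximizations over pairs of eigenvalues and the passage to dominant terms. Their place is taken by the square root $f(\mathbf L)^{1/2}$ and the Cauchy–Schwarz inequality. Conservation is the equality case of the estimate that gives the rates. Repeated eigenvalues, large steps and the case $\mu_2=0$ need no separate attention.

## 5 RELATED WORK

**Mode Expansions on Graphs and Simplicial Complexes.** Di Giovanni et al. (2023) used the Rayleigh quotient to classify linear graph convolutions with symmetric weights, and Maskey et al. (2023) treated fractional Laplacians. Roth (2024) simplified the theory of oversmoothing by recognizing it as power iteration for a Kronecker product. Liao et al. (2026) analyze single-rank simplicial networks and obtain a finite-depth upper bound. These arguments all expand the signal in eigenvectors, or generalized eigenvectors, of the full propagation operator. The statements proved here, the use of chirality and the scalar equation for $\mathbf u^\top\mathbf X_t\mathbf v$ are taken from Anonymous (2027). We reprove everything that we use from that paper.

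**Norm Estimates and Conservation.** One-layer bounds through operator norms appear in Oono & Suzuki (2020) and Cai & Wang (2020), and our upper bound is of this kind. In continuous time it is the classical logarithmic-norm estimate of Dahlquist and Lozinskii (see Söderlind, 2006). Kiani et al. (2024, Proposition 6) showed that unitary graph convolutions preserve the Rayleigh quotient, which is the graph counterpart of Proposition 4.1(a).

**The Power Method.** Kireeva & Tropp (2024, Section 3) present the exact rate of the power method by extracting dominant terms. Bounding the unwanted part of an iterate by a norm, and the wanted part by one eigenvector, is also a textbook technique (Parlett, 1998). Norms induced by a shifted matrix, similar to our filter $\mu_1-x$, are used for example by Garber et al. (2016). We claim none of these devices as new. Our contribution is to combine them into the single estimate (3), which yields the conservation laws and both sides of all three rates.

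## 6 CONCLUSION

The energy asymptotics of linear DCNs follow from one fact: for almost every input, a filtered energy grows with the gain of its highest frequency. A gain of $1$ gives the conservation laws, through the equality case of (3). A strictly increasing gain gives convergence to the top eigenvalue at rate $(g(\mu_2)/g(\mu_1))^t$.

**Limitations and future work.** The original proof is already elementary, so the simplification lies in the number of steps and cases. Like the original theorem, ours concerns linear dynamics with shared symmetric or skew-symmetric weights. The upper bound in (3) is proved one layer at a time and does not rely on weight sharing. The lower bound uses a fixed eigenvector $\mathbf v$, so exact rates for layer-dependent weights would need another idea.

## REFERENCES

Anonymous. Dirac convolutional neural networks for simplicial complexes. Under review at ICLR, 2027.

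Chen Cai and Yusu Wang. A note on over-smoothing for graph neural networks, 2020. arXiv:2006.13318.

Francesco Di Giovanni, James Rowbottom, Benjamin P. Chamberlain, Thomas Markovich, and Michael M. Bronstein. Understanding convolution on graphs via energies. *Transactions on Machine Learning Research*, 2023. arXiv:2206.10991.

Dan Garber, Elad Hazan, Chi Jin, Sham M. Kakade, Cameron Musco, Praneeth Netrapalli, and Aaron Sidford. Faster eigenvector computation via shift-and-invert preconditioning, 2016. arXiv:1605.08754.

Bobak T. Kiani, Lukas Fesser, and Melanie Weber. Unitary convolutions for learning on graphs and groups, 2024. arXiv:2410.05499.

Anastasia Kireeva and Joel A. Tropp. Randomized matrix computations: Themes and variations, 2024. arXiv:2402.17873.

Iris Liao, Maximilian Krahn, Emre Ulusoy, Lennart Bastian, and Tolga Birdal. Hodge spectral concentration in simplicial complex neural networks, 2026. arXiv:2611.41894.

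Sohir Maskey, Raffaele Paolino, Aras Bacho, and Gitta Kutyniok. A fractional graph Laplacian approach to oversmoothing. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2305.13084.

Kenta Oono and Taiji Suzuki. Graph neural networks exponentially lose expressive power for node classification. In *International Conference on Learning Representations*, 2020.

Beresford N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

Andreas Roth. Simplifying the theory on over-smoothing, 2024. arXiv:2407.11876.

Gustaf Söderlind. The logarithmic norm. History and modern theory. *BIT Numerical Mathematics*, 46:631–652, 2006.

Francesco Viganò, Tolga Birdal, Michael T. Schaub, and Mauricio Barahona. Root-to-leaf path random walks, normalized Hodge Laplacians, and Cheeger inequalities on simplicial complexes, 2026. arXiv:2604.27241.

## A PROOF FOR SECTION 3

*Proof of Lemma 3.2.* Put $z=\omega\sqrt\mu$ and $\mathbf Y_t=f(\mathbf L)^{1/2}\mathbf X_t$, so that $\mathcal E_f(\mathbf X_t)=\|\mathbf Y_t\|^2$. Functions of $\mathbf L=\mathbf D^2$ commute with $\mathbf D$, so $\mathbf Y_t$ solves the same equation as $\mathbf X_t$.

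**Lower bound.** The scalar $c_t=\mathbf u^\top\mathbf Y_t\mathbf v$ satisfies $\mathbf u^\top(\mathbf D\mathbf Y_t\mathbf\Theta)\mathbf v=zc_t$. Hence $\dot c_t=zc_t$ under (1), and $c_{t+1}=(1+\tau z)c_t$ under (2). Since $\mathbf u$ and $\mathbf v$ are unit vectors,

$$\|\mathbf Y_t\|^2\ge|c_t|^2=|c_0|^2g(\mu)^t=f(\mu)\,|\mathbf u^\top\mathbf X_0\mathbf v|^2g(\mu)^t .$$

**Upper bound.** The columns of $\mathbf Y_t$ lie in the sum of the eigenspaces of $\mathbf D^2$ with eigenvalue at most $\mu$, so $\|\mathbf D\mathbf Y_t\|\le\sqrt\mu\,\|\mathbf Y_t\|$. As $|z|=\theta\sqrt\mu$, this gives the first of the inequalities

$$\|\mathbf D\mathbf Y_t\mathbf\Theta\|\le|z|\,\|\mathbf Y_t\|,\qquad \langle\mathbf Y_t,\mathbf D\mathbf Y_t\mathbf\Theta\rangle\le(\operatorname{Re}z)\,\|\mathbf Y_t\|^2. \tag{5}$$

For symmetric $\mathbf\Theta$, the second follows from the first by Cauchy–Schwarz, because $\operatorname{Re}z=|z|$. For skew-symmetric $\mathbf\Theta$, both of its sides vanish: $z$ is imaginary, and the left side is the trace of the symmetric matrix $\mathbf Y_t^\top\mathbf D\mathbf Y_t$ times $\mathbf\Theta$.

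Under (1), the second inequality in (5) gives

$$\tfrac{d}{dt}\|\mathbf Y_t\|^2\le2(\operatorname{Re}z)\|\mathbf Y_t\|^2,$$

with equality for skew-symmetric $\mathbf\Theta$. Under (2), expanding the square and using (5) gives

$$\|\mathbf Y_{t+1}\|^2\le\big(1+2\tau\operatorname{Re}z+\tau^2|z|^2\big)\|\mathbf Y_t\|^2=|1+\tau z|^2\,\|\mathbf Y_t\|^2.$$

In both cases $g(\mu)^{-t}\|\mathbf Y_t\|^2$ is nonincreasing, and it is constant for the flow with skew-symmetric weights.

**Almost every input.** Let $\mathbf\Theta\ne\mathbf 0$, and split $\mathbf u$ and $\mathbf v$ by rank. Since $\mathbf\Theta$ is block anti-diagonal, $\mathbf v=\omega^{-1}\mathbf\Theta\mathbf v$ expresses each of $\mathbf v^\downarrow,\mathbf v^\uparrow$ as a linear image of the other. Thus neither is zero. At least one of $\mathbf u^\downarrow,\mathbf u^\uparrow$ is nonzero, so the linear form

$$\mathbf X^\downarrow\oplus\mathbf X^\uparrow\;\longmapsto\;\mathbf u^\top\mathbf X\mathbf v=(\mathbf u^\downarrow)^\top\mathbf X^\downarrow\mathbf v^\downarrow+(\mathbf u^\uparrow)^\top\mathbf X^\uparrow\mathbf v^\uparrow$$

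has a nonzero coefficient. Its kernel is a proper real subspace of the graded signals and has measure zero. ∎

## B PROOF FOR SECTION 4

*Proof of Propositions 4.1 and 4.2.* Proposition 4.1(a) is the equality case of Lemma 3.2, where $g=1$, applied to $f(x)=1$ and $f(x)=x$.

In the other three regimes, apply the lemma to $f(x)=\mu_1-x$ and to $f(x)=1$. The largest eigenvalues at which these filters are positive are $\mu_2$ and $\mu_1$, respectively. For almost every $\mathbf X_0$, it follows that $\mathbf X_t\neq\mathbf 0$ at all times and

$$\mu_1-\mathcal R(\mathbf X_t)=\frac{\langle\mathbf X_t,(\mu_1\mathbf I-\mathbf L)\mathbf X_t\rangle}{\langle\mathbf X_t,\mathbf X_t\rangle}\asymp\left(\frac{g(\mu_2)}{g(\mu_1)}\right)^{t}.$$

By the table in Section 3, these are the stated rates. They tend to zero because each of the three gains is strictly increasing when $\theta>0$. Keeping the constants of (3) in this division gives (4). ∎
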